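# TIMING INFORMATION AND DECENTRALIZED LEARNING IN MEAN FIELD GAMES WITH POTENTIAL CONGESTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask which learning rules bring $N$ agents to the stationary equilibrium of a finite-state mean field game whose action durations derive from a smooth convex congestion potential. The answer depends on how much the agents' choices depend on timing. If each agent uses $B$ nats of timing information up to time $T$, the expected total squared oscillation of the population is $O(B+\log T+T/N)$, whatever the strategies. In weakly communicating games, agents with $B=o(T)$ therefore approach equilibrium in time average, as $N,T\to\infty$, if and only if their regret is sublinear. The condition on $B$ cannot be dropped: agents who follow a common clock can sustain a congestion wave while having negative regret. Finally, when all states are recurrent under every policy, we give an asynchronous actor–critic that uses only an agent's own states, rewards and action durations. With tuned parameters, its expected time-averaged equilibrium gap is $O(\sqrt{\log T/T}+1/N)$. The constant is polynomial in the game parameters, and the rate is optimal up to the logarithm. None of these results requires weak interaction or a contraction property.

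## 1 INTRODUCTION

A driver in a ride-hailing market experiences competition as lost time. Crowding lengthens each task, which changes how the population moves and what each driver observes. Courcoubetis & Dimakis (2025) characterize the stationary equilibria of such games by an Eisenberg–Gale program. Anonymous (2026), our starting point, extends this to continuous-time mean field games (MFGs) with a convex congestion potential and proves convergence of several policy revision dynamics. Those dynamics involve a continuum of agents who know the game and the distribution of policies, and who compute payoffs at the associated stationary population. That paper leaves learning from observed transitions and rewards as an open problem.

Existing sample-based guarantees with population-dependent transitions rely on other structure. Yardim et al. (2023) treat $N$ independent learners on one trajectory, assuming a contractive population update and sufficiently strong regularization. Akbaş et al. (2026) treat average rewards with a simulator and a high temperature. Zeng et al. (2025) use a herding condition. For ride-hailing, Li et al. (2026) prove convergence of a model-based, tie-broken myopic best response on three locations. For static nonatomic routing there is a much broader theorem: all no-regret algorithms lead to approximate equilibrium on most days (Blum et al., 2010). Gaitonde & Tardos (2020) use no-regret assumptions to obtain stability in a queueing game whose state carries over between rounds.

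We seek a theorem of the same breadth for MFGs with congestion. The obstacle is that congestion can travel. An agent with a fixed policy may be caught in a moving jam, so the benchmark in the definition of regret can be poor. A convergence proof must exclude such waves without assuming that policies settle. We show that waves can persist only if agents keep feeding information about timing into their choices. Learning can be done with very little such information.

**Contributions.** (i) For arbitrary strategies of $N$ agents, we bound population oscillations by the timing information used (Theorem 5). This needs only the congestion potential. (ii) Under weak communication, we bound the cumulative equilibrium gap by regret plus timing information (Theorem 6). A four-state game shows that the second term is necessary (Proposition 7). (iii) We deduce that independent bandit learners reach approximate equilibrium in every weakly communicating game of this class (Corollary 8). (iv) Under a recurrence assumption, we give a model-free actor–critic with polynomial constants that needs no common clock and tolerates a small fraction of arbitrary agents (Theorem 10). Its rate for the equilibrium gap is optimal up to a logarithm (Proposition 11). All convergence guarantees are in expectation and averaged over time.

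## 2 THE $N$-AGENT GAME AND THE EQUILIBRIUM GAP

Let $\mathcal S$ and $\mathcal A$ be finite, and put $\mathcal I=\mathcal S\times\mathcal A$. An agent at $i=(s,a)$ holds action $a$ until it is completed. It then earns $r_i>0$ and moves to $s'$ with probability $P_{is'}$. A population is a probability vector $\mu$ on $\mathcal I$. We use the two assumptions of Anonymous (2026).

**Assumption 1** (Potential congestion). *The function $G$ is convex and $C^2$ on an open convex neighborhood of $\mathbb R_+^{\mathcal I}$, and its partial derivatives are positive on $\mathbb R_+^{\mathcal I}$.*

**Assumption 2** (Weak communication). *Apart from states that are transient under every stationary policy, each state can be reached from each other state under some deterministic stationary policy.*

For a stationary policy $\pi=(\pi_{sa})$, let $\mathbf P^\pi_{i,(s',a')}=P_{is'}\pi_{s'a'}$ be the transition matrix on pairs. If it has a single recurrent class, write $\rho^\pi$ for its invariant distribution, $q^\pi$ for the state marginal of $\rho^\pi$, and $r^\pi=r\cdot\rho^\pi$. Let $\Pi$ be the set of deterministic policies of this kind. The imbalance of a flow $x\in\mathbb R^{\mathcal I}$ is
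$$(\mathsf Dx)_s=\sum_i x_iP_{is}-\sum_a x_{sa}.$$

We use three results of Anonymous (2026): Proposition 2, Theorem 5 with its optimality conditions (26), and Theorem 9. The first needs only Assumption 1.

**(F1)** The equations $\mu_i=x_i\,\partial_iG(x)$ have a unique solution $x(\mu)\ge0$, which is $C^1$ up to the boundary. The sojourn times are $\tau(\mu)=\nabla G(x(\mu))$ and the completion rates are $\lambda_i=1/\tau_i$.

**(F2)** Let $\mathcal E^*$ be the set of stationary MFG equilibrium populations. These are the populations that are invariant under a policy maximizing long-run reward per unit time at the rates they generate. The set $\mathcal E^*$ is nonempty, and $\mu\in\mathcal E^*$ exactly when $x(\mu)$ maximizes $\log(r\cdot x)-G(x)$ over $x\ge0$ with $\mathsf Dx=0$. All maximizers share $g^*=r\cdot x^*$ and $\tau^*=\nabla G(x^*)$, and satisfy $\tau^*\cdot x^*=1$. Each maximizer $x^*$ equals $x(\mu^*)$ for some $\mu^*\in\mathcal E^*$, and has a multiplier $\vartheta\in\mathbb R^{\mathcal S}$ with
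$$\sigma_i:=\tau_i^*-\frac{r_i}{g^*}+\vartheta_s-\sum_{s'}P_{is'}\vartheta_{s'}\ge0,\qquad x_i^*\sigma_i=0\qquad(i=(s,a)).\tag{1}$$

**(F3)** For each maximizer there is a probability vector $\nu^*$ on $\Pi$ with $x^*=\sum_\pi\nu^*_\pi\,\rho^\pi/(\rho^\pi\cdot\tau^*)$.

Fix any such $(x^*,\vartheta)$, with $\vartheta_{s_0}=0$ at a reference state $s_0$. Writing $x=x(\mu)$ and $\delta=\tau(\mu)-\tau^*$, define
$$\mathcal G(\mu)=(x-x^*)\cdot\delta+\sigma\cdot x,\qquad \operatorname{Gap}(\mu)=\mathcal G(\mu)+|\mathsf Dx|^2 .\tag{2}$$
The three terms measure errors in congestion, use of suboptimal actions, and nonstationarity.

Let $\kappa\ge2$ be a size parameter such that $|\mathcal I|\le\kappa$, all $r_i$ and $\tau_i(\mu)$ lie in $[1/\kappa,\kappa]$, the map $\tau$ is $\kappa$-Lipschitz, and $\|\nabla^2G\|\le\kappa$ on the convex hull of the flows $x(\mu)$. The letter $C$ and the notation $O(\cdot)$ refer to constants that depend only on the game.

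**Proposition 3.** *Under Assumptions 1 and 2, $\operatorname{Gap}$ is continuous and nonnegative, and it vanishes exactly on $\mathcal E^*$. Moreover, $|\delta|^2\le\kappa\,\mathcal G$ and $\sigma\cdot x\le\mathcal G$.*

We now describe the finite game. Agent $n$ visits pairs $I_{n,0},I_{n,1},\dots$, which we call its *itinerary*. It has made $K_n(t)$ completions by time $t$ and holds $I_n(t)=I_{n,K_n(t)}$. The population $\mu(t)$ is the empirical distribution of these $N$ pairs. Action $j$ of agent $n$ ends when the integral of $\lambda_{I_{n,j}}(\mu(t))$ since its start reaches $\zeta_{n,j}$, where the $\zeta_{n,j}$ are independent unit exponentials.

All other randomness is collected in $\omega$, which is independent of $\zeta$. It consists of the initial states and of independent uniform variables, indexed by agent and step, that drive transitions and random choices. A *strategy* is any nonanticipating rule for choosing actions. It may use the past of all agents. It is *private* if it uses only the agent's own history and randomization.

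## 3 POPULATION DYNAMICS UNDER ARBITRARY STRATEGIES

Fix a horizon $T\ge2$. We measure the dependence of play on timing by asking how much must be added to $\omega$ to reconstruct the itineraries.

**Definition 4** (Timing budget). A strategy profile has *timing budget* $B$ if there is a countably valued random variable $M$, with Shannon entropy at most $NB$, such that each $I_{n,j}$ agrees on the event $\{j\le K_n(T)\}$ with a measurable function of $(\omega,M)$. A *label* is a family of real random variables $f_{n,j}$ with the same property.

The variable $M$ may depend on the entire history. A rule that uses an agent's own states and rewards but ignores time has $B=0$, however often it changes policy. A rule that consults durations once every $L$ completions, to select one of $F$ policies, has $B=O((1+T/L)\log(2F))$. Every profile has budget $CT$, since $M$ can list all actions. These bounds use the fact that a variable in $\mathbb N$ with mean $m$ has entropy at most $1+\log(1+m)$.

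To measure oscillation, we compare a process $Z$ with its moving average $\hat Z$, defined by $\hat Z'=Z-\hat Z$ and $\hat Z(0)=Z(0)$. Put
$$\mathsf HZ(t)=Z(t)-\hat Z(t)=\int_{(0,t]}e^{-(t-u)}\,dZ(u),\qquad \|Z\|^2=\mathbb E\int_0^T|Z(t)|^2dt,$$
and
$$\mathcal W=B+\log T+T/N .$$

**Theorem 5** (Oscillation requires timing information). *Under Assumption 1, consider any strategy profile with timing budget $B$. For every label with $|f_{n,j}|\le1$, the average $F(t)=N^{-1}\sum_nf_{n,K_n(t)}$ satisfies $\|\mathsf HF\|^2\le C\mathcal W$. Moreover,*
$$\|\mathsf H\mu\|^2+\|\mathsf Dx(\mu)\|^2\le C\mathcal W .\tag{3}$$
*The constant $C$ is bounded by a polynomial in $\kappa$.*

The itineraries need not be Markov, stationary or mixing. The proof first fixes all itineraries, so that the only remaining state is the vector of completion counts in $\mathbb Z^N$. The potential gives an almost invariant measure on this lattice. This is the approximate balance property of proportional fairness found by Massoulié (2007). A Feynman–Kac estimate of the kind used in hydrodynamic limits (Kipnis & Landim, 1999) then makes oscillations exponentially unlikely. Allowing the itineraries to depend on $M$ costs only its entropy, as in bounds on selection bias (Russo & Zou, 2016). Entropy arguments for fixed routes or policies appear in Anselmi et al. (2013) and Anonymous (2026).

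## 4 NO-REGRET DYNAMICS

Let $J_n$ be the reward of agent $n$ up to time $T$. For $\pi\in\Pi$, consider a *probe* that starts at a fixed pair and follows $\pi$ at the realized rates, without affecting them. Given those rates, its law $m^\pi$, flow $z^\pi$ and reward $J^\pi$ satisfy
$$z_i^\pi=\lambda_i(\mu(t))\,m_i^\pi,\qquad \dot m^\pi=((\mathbf P^\pi)^\top-\mathrm I)z^\pi,\qquad J^\pi=\int_0^Tr\cdot z^\pi\,dt.\tag{4}$$
The average external regret is
$$\operatorname{Reg}=\max_{\pi\in\Pi}\mathbb EJ^\pi-\frac1N\sum_n\mathbb EJ_n .$$

**Theorem 6** (Regret and equilibrium). *Under Assumptions 1 and 2, every strategy profile with timing budget $B$ satisfies*
$$\mathbb E\int_0^T\operatorname{Gap}(\mu(t))\,dt\le\frac{2}{g^*}\operatorname{Reg}+C\Big(B+\log T+\frac TN\Big).\tag{5}$$
*Conversely, $\operatorname{Reg}\le C+C\big(T\,\mathbb E\int_0^T\operatorname{Gap}\,dt\big)^{1/2}$. Hence, along any sequence of profiles with $N,T\to\infty$ and $B=o(T)$,*
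$$\frac1T\,\mathbb E\int_0^T\operatorname{dist}(\mu(t),\mathcal E^*)\,dt\to0\quad\Longleftrightarrow\quad\limsup\frac{\operatorname{Reg}}T\le0 .$$

Agents may use different algorithms, and no relation between $N$ and $T$ is needed. The next result shows that regret alone is insufficient.

**Proposition 7** (A wave with negative regret). *There is a game with four states and two actions, satisfying Assumption 1 and irreducible under every policy, with the following property. For a suitable time-periodic Markov policy used by all agents, suitable i.i.d. initial pairs, some $c>0$ and all large $T$,*
$$\lim_{N\to\infty}\operatorname{Reg}\le-cT,\qquad\lim_{N\to\infty}\mathbb E\int_0^T\operatorname{Gap}\,dt\ge cT .$$

Since every profile has budget $CT$, the term $B$ in (5) cannot be replaced by a sublinear function of $B$.

Small regret and a small budget can be achieved together. Divide time into blocks of length $\varepsilon^{-2}$. Let each agent run Exp3 (Auer et al., 2002) with exploration parameter $\varepsilon$, choosing one deterministic policy per block. Its payoff is its own reward per unit time in the block, divided by $2\kappa^2$ and capped at one.

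**Corollary 8.** *Under Assumptions 1 and 2, let $\varepsilon\le1/2$, $N\ge\varepsilon^{-3}$ and $T\ge\varepsilon^{-4}$. These independent learners satisfy $T^{-1}\mathbb E\int_0^T\operatorname{Gap}\,dt\le C\varepsilon$.*

This gives model-free learning under exactly the assumptions of Anonymous (2026). However, the algorithm enumerates policies and uses common blocks. We next remove both features and obtain the optimal rate.

## 5 MODEL-FREE EVENT-DRIVEN LEARNING

**Assumption 9** (Recurrence). *Under every stationary mixed policy, the expected number of completions needed to reach any state from any state, returns included, is at most $\kappa$.*

This implies Assumption 2. It holds for large enough $\kappa$ whenever all transition probabilities are positive, as in the Manhattan model of Anonymous (2026).

The algorithm has an accuracy $\varepsilon$, an epoch length $L$ and a step size $\eta$. Each agent starts with the uniform policy and repeats three steps.

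1. **Act.** Follow the current policy $\pi$ for $L$ completions. Record the pairs $I_j$ and durations $d_j$ for $0\le j<L$, and the states $S_0,\dots,S_L$. Let $R$ be the reward earned and $n_s=\#\{j<L:S_j=s\}$.

2. **Evaluate.** Find $c\in\mathbb R$ and $h\in\mathbb R^{\mathcal S}$, with $h_{s_0}=0$, such that the errors
$$\mathrm{td}_j=c\,r_{I_j}-d_j+h_{S_{j+1}}-h_{S_j}$$
satisfy $\sum_{j:S_j=s}\mathrm{td}_j=0$ for every $s$. For $i=(s,a)$, set
$$A_i=\frac{R}{L\,n_s\,\pi_i}\sum_{j:I_j=i}\mathrm{td}_j .$$
If the linear system is singular or $\max_i|\eta A_i|>1/2$, set $A=0$ instead.

3. **Revise.** Compute
$$\tilde\pi_i=\frac{\pi_i(1+\eta A_i)+\varepsilon}{1+|\mathcal A|\varepsilon}.$$
This is a policy because $\sum_a\pi_{sa}A_{sa}=0$. Round it to a policy $\pi^+$ with entries in $L^{-2}\mathbb Z$, changing each entry by at most $L^{-2}$.

The agent does not know $P$, $r$ or $G$, and never observes the population. Epochs are counted in its own completions, so congestion determines when it revises. The components are familiar: a least-squares temporal-difference critic (Bradtke & Barto, 1996), multiplicative updates at each state (Even-Dar et al., 2009; Wei et al., 2020), and an exploration bonus as in Exp3.P (Auer et al., 2002). The rounding limits the timing budget.

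**Theorem 10** (Independent model-free learning). *Under Assumptions 1 and 9, there are $C_0$ and $C$, depending only on $\kappa$ and polynomial in it, such that the following holds. Let $1/N\le\varepsilon\le1/\kappa$ and $\eta=1/C_0$, and let $L$ be the least integer $L\ge3$ with $L\varepsilon\ge C_0\log L$.*

*(i) Suppose all but at most $\varepsilon N$ agents run the algorithm, and the rest use arbitrary strategies. For all initial states and all $T\ge2$,*
$$\frac1T\,\mathbb E\int_0^T\operatorname{Gap}(\mu(t))\,dt\le C\Big(\varepsilon+\frac{\log(1/\varepsilon)}{\varepsilon T}\Big).\tag{6}$$

*(ii) Suppose the initial states are exchangeable and $T\ge\varepsilon^{-2}\log(1/\varepsilon)$. If all agents run the algorithm, no agent can raise $\mathbb EJ_n/T$ by more than $C\sqrt\varepsilon$ by changing to any other strategy.*

Taking $\varepsilon=\max\{\sqrt{\log T/T},\,1/N\}$ gives the rate $C(\sqrt{\log T/T}+1/N)$. If this value exceeds $1/\kappa$, the rate holds trivially. Both terms are needed.

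**Proposition 11** (Lower bound). *For all $N$ and $T\ge2$, and all private learning rules that are not given the game parameters, there is a game satisfying Assumptions 1 and 9 with $\kappa=2$, and an initial distribution, such that*
$$\frac1T\,\mathbb E\int_0^T\operatorname{Gap}\,dt\ge\frac1{16}\max\Big\{\frac1{\sqrt T},\frac1N\Big\}.$$

The first term already arises without interaction. In this metric, congestion therefore does not worsen the order of convergence in $T$, apart from the logarithm.

**Concluding Remarks.** With a congestion potential, persistent oscillation requires a persistent flow of timing information. This gives a convergence criterion that does not depend on the algorithm, and it supports learning from private observations. Several questions remain. We prove no last-iterate guarantee. The gap is quadratic in $\tau-\tau^*$, and we do not claim that the incentive bound in Theorem 10(ii) is optimal. We also do not know whether polynomial constants and the optimal rate can be obtained together under weak communication alone.

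## A PROOFS AND TECHNICAL DETAILS FOR SECTION 2

By (1), every flow $z$ with $z\cdot\tau(\mu)=1$ satisfies
$$r\cdot z/g^*=1-z\cdot(\sigma+\delta)-\vartheta\cdot\mathsf Dz.\tag{7}$$
This applies to $x(\mu)$, to a probe, and to the flow $z^n=\lambda_{I_n(t)}\mathbf e_{I_n(t)}$ of an agent. Note that $N^{-1}\sum_nz^n=x$. For an agent or a probe, $\mathbb E\int_0^T\vartheta\cdot\mathsf Dz\,dt$ is the expected change of $\vartheta$ along its path. Its reward $J$ therefore satisfies
$$\mathbb EJ/g^*=T-\mathbb E\int_0^Tz\cdot(\sigma+\delta)\,dt+O(1).\tag{8}$$

*Proof of Proposition 3.* Continuity follows from (F1). Write $\delta=\bar H(x-x^*)$, where $\bar H$ is the average Hessian of $G$ on the segment from $x^*$ to $x$. Since $0\preceq\bar H\preceq\kappa\mathrm I$, we have $|\delta|^2\le\kappa(x-x^*)\cdot\delta$. With $\sigma\ge0$, this proves the inequalities.

If $\operatorname{Gap}=0$, then $\delta=0$, $\sigma\cdot x=0$ and $\mathsf Dx=0$. Equation (7) gives $r\cdot x=g^*$, and convexity gives $G(x^*)\ge G(x)+\tau^*\cdot(x^*-x)=G(x)$. Thus $x$ is a maximizer in (F2). Conversely, a maximizer has $\delta=0$, $\mathsf Dx=0$ and $r\cdot x=g^*$, so (7) gives $\sigma\cdot x=0$. □

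## B PROOFS AND TECHNICAL DETAILS FOR SECTION 3

All constants $C$ in this appendix are polynomial in $\kappa$.

### B.1 Moving averages and tracking

**Lemma 12.** *(a) If $Z(0)=0$, then $\|\mathsf HZ\|\le2\|Z\|$. If $Z$ is absolutely continuous, then $\|\mathsf HZ\|\le\|\dot Z\|$. If $Z$ is a square-integrable martingale, then $\|\mathsf HZ\|^2\le\mathbb E|Z(T)-Z(0)|^2$.*

*(b) If $\phi$ is $\ell$-Lipschitz on the simplex, then $\|\mathsf H\phi(\mu)\|\le3\ell\|\mathsf H\mu\|$.*

*(c) Suppose $dy=\mathsf A(t)y\,dt+dZ$ in a finite-dimensional space. Assume that, on every sample path, $|\mathsf A(t)|\le c$ and the propagator of $\mathsf A$ from $u$ to $t$ has norm at most $ce^{-(t-u)/c}$. Then $\|y\|^2\le c'(\mathbb E|y(0)|^2+\|\mathsf HZ\|^2)$, with $c'$ polynomial in $c$.*

*Proof.* Part (a) follows from Young's convolution inequality and the martingale isometry.

For (b), write $\phi(\mu)=[\phi(\mu)-\phi(\hat\mu)]+\phi(\hat\mu)$. The bracket vanishes at time zero and is bounded by $\ell|\mathsf H\mu|$. The derivative of the last term has the same bound. Now apply (a).

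For (c), the process $w=y-\mathsf HZ$ solves $\dot w=\mathsf Aw+(\mathsf A+\mathrm I)\mathsf HZ$. Apply variation of constants and Young's inequality on each path. □

### B.2 Prescribed itineraries

**Lemma 13.** *Suppose the itineraries $I_{n,j}$ and labels $f_{n,j}\in[-1,1]$ are deterministic. For some $\theta\ge1/C$,*
$$\mathbb E\exp\Big(\frac{\theta N}4\int_0^T|\mathsf HF|^2dt\Big)\le e^{C(T+N\log T)} .$$

*Proof.* Extend both arrays to $j<0$ by their values at $j=0$. The count vector $K(t)$ is a Markov chain on $\mathbb Z^N$ started at $0$. Let $\mu^k$ be the population at $k$. The chain jumps from $k$ to $k+\mathbf e_n$ at rate $\lambda^n(k)=\lambda_{I_{n,k_n}}(\mu^k)$. The drift of $F$ is
$$b(k)=\frac1N\sum_n\lambda^n(k)\Delta_n(k),\qquad\Delta_n(k)=f_{n,k_n+1}-f_{n,k_n}.$$
We have $|b|\le2\kappa$. Since the rates are Lipschitz, $|b(k+\mathbf e_n)-b(k)|\le C/N$.

*Step 1: an almost invariant measure.* Put
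$$\Psi(\mu)=\sum_i\mu_i(1+\log\lambda_i(\mu))-G(x(\mu)).$$
Since $\mu_i=x_i\tau_i$,
$$d\Psi=\sum_i\big[(1+\log\lambda_i)\,d\mu_i-x_i\,d\tau_i-\tau_i\,dx_i\big]=\sum_i\log\lambda_i\,d\mu_i .$$
Subtract a constant so that $|\Psi|\le C$. Define $\varpi(k)=e^{-N\Psi(\mu^k)}$ and $c_n(k)=\varpi(k)\lambda^n(k)$.

Suppose the jump to $k'=k+\mathbf e_n$ moves agent $n$ from $i$ to $i'$. By the mean value theorem, some $\tilde\mu$ between $\mu^k$ and $\mu^{k'}$ satisfies
$$\frac{c_n(k')}{c_n(k)}=\frac{\lambda_i(\tilde\mu)}{\lambda_i(\mu^k)}\cdot\frac{\lambda_{i'}(\mu^{k'})}{\lambda_{i'}(\tilde\mu)}=1+O(1/N).\tag{9}$$
The reciprocal satisfies the same estimate.

*Step 2: a functional inequality.* For nonnegative $\psi\in\ell^2(\mathbb Z^N)$, write $\nabla_n\psi(k)=\psi(k+\mathbf e_n)-\psi(k)$ and
$$\mathcal N=\sum_k\varpi\psi^2,\qquad\mathcal D=\sum_{n,k}c_n(\nabla_n\psi)^2,\qquad\mathcal V=\sum_k\varpi b^2\psi^2 .$$
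Expand one factor $b$ and sum by parts:
$$\mathcal V=\frac1N\sum_{n,k}f_{n,k_n+1}\big[(c_nb\psi^2)(k)-(c_nb\psi^2)(k+\mathbf e_n)\big].$$
By (9) and the bounds on $b$, the bracket has absolute value at most
$$\big(c_n|b|\,(2\psi|\nabla_n\psi|+|\nabla_n\psi|^2)\big)(k)+\frac CN(\varpi\psi^2)(k+\mathbf e_n).$$
Cauchy–Schwarz gives $\mathcal V\le C\sqrt{\mathcal V\mathcal D/N}+C(\mathcal D+\mathcal N)/N$. Hence
$$N\mathcal V\le C(\mathcal D+\mathcal N).\tag{10}$$

*Step 3: an exponential bound for the drift.* For $0<\theta\le1/(64\kappa)$, let
$$p_t(k)=\mathbb E\Big[\exp\Big(\theta N\int_0^tb(K(u))^2du\Big)\mathbf 1\{K(t)=k\}\Big],\qquad\psi_t=p_t/\varpi .$$
The function $p_t$ solves the forward equation with the added term $\theta Nb^2p_t$. This is a bounded linear equation in $\ell^1$, so we may differentiate $\mathcal N$ along $\psi_t$:
$$\dot{\mathcal N}=2\sum_{n,k}c_n\psi\nabla_n\psi+2\theta N\mathcal V=-\mathcal D+\sum_{n,k}\big(c_n(k-\mathbf e_n)-c_n(k)\big)\psi(k)^2+2\theta N\mathcal V .$$
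The middle term is at most $C\mathcal N$ by (9). Using (10), fix $\theta$ so that $2\theta N\mathcal V\le\mathcal D+\mathcal N$. Then $\mathcal N(T)\le e^{CT}\mathcal N(0)\le e^{C(T+N)}$.

Put $m=\lceil6\kappa^2NT\rceil$. There are $\binom{N+m}N\le(CT)^N$ points $k\ge0$ with $|k|_1\le m$, and $\varpi\le e^{CN}$. By Cauchy–Schwarz, these points contribute at most $e^{C(T+N\log T)}$ to $\sum_kp_T(k)$. The total count is dominated by a Poisson variable of mean $\kappa NT$. The other points therefore contribute at most $e^{4\kappa^2NT}e^{2\kappa NT-m}\le1$. Thus
$$\mathbb E\exp\Big(\theta N\int_0^Tb^2dt\Big)\le e^{C(T+N\log T)}.\tag{11}$$

*Step 4: from drift to oscillation.* The process $y=\mathsf HF$ starts at zero, satisfies $|y|\le2$, and solves $\dot y=-y$ between jumps. When agent $n$ completes an action, $\theta Ny^2$ changes by $j_n=\theta(2y\Delta_n+\Delta_n^2/N)$, and $|j_n|\le1$. Hence $\exp(\theta Ny(t)^2-\int_0^ta\,du)$ is a martingale, where
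$$a=-2\theta Ny^2+\sum_n\lambda^n(e^{j_n}-1).$$
Using $e^j-1\le j+j^2$ and $2yb\le y^2+b^2$,
$$a\le-2\theta Ny^2+2\theta Nyb+32\kappa\theta^2Ny^2+C\le-\tfrac12\theta Ny^2+\theta Nb^2+C .$$
It follows that $\mathbb E\exp\big(\theta N\int_0^T(y^2/2-b^2)\,dt\big)\le e^{CT}$. Combining this with (11) by Cauchy–Schwarz proves the lemma. □

### B.3 Proof of Theorem 5: adaptive itineraries

For each value $m$ of $M$, Definition 4 supplies itineraries and labels as functions of $(\omega,m)$. Truncate these labels to $[-1,1]$. Run the prescribed system with the variables $\zeta$, and let $\Xi_m$ be the exponent on the left of Lemma 13. Since $\omega$ and $\zeta$ are independent, $\mathbb Ee^{\Xi_m}\le e^{C(T+N\log T)}$ for each fixed $m$.

By induction over completion times, the actual system coincides on $[0,T]$ with the prescribed system for $m=M$. Let $p$ be the law of $M$. Jensen's inequality gives
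$$\frac{\theta N}4\|\mathsf HF\|^2-NB\le\mathbb E\log\big(p(M)e^{\Xi_M}\big)\le\log\sum_mp(m)\,\mathbb Ee^{\Xi_m}\le C(T+N\log T).$$
This proves the bound for labels. The labels $\mathbf 1\{I_{n,j}=i\}$ give $\|\mathsf H\mu\|^2\le C\mathcal W$.

Finally, $a(t)=\mathsf Dx(\mu(t))$ is the drift of the state marginal of $\mu$, whose martingale part has variance at most $CT/N$. Lemma 12(a) gives $\|\mathsf H\int a\|^2\le C\mathcal W$, and Lemma 12(b) gives $\|\mathsf Ha\|^2\le C\mathcal W$. The identity $a=\mathsf Ha+\mathsf H\int a+e^{-t}a(0)$ completes the proof of (3). □

## C PROOFS AND TECHNICAL DETAILS FOR SECTION 4

### C.1 Proof of Theorem 6: regret and equilibrium

Fix $\pi\in\Pi$. The transition matrix of the probe over any unit interval dominates $e^{-\kappa}\exp(\mathbf P^\pi/\kappa)$ entrywise. This matrix has a positive column at each recurrent pair. Thus the propagator of (4) contracts zero-sum vectors exponentially, uniformly over all paths of the rates.

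The vector $\bar m_i=\rho_i^\pi\tau_i/(\rho^\pi\cdot\tau)$ is a Lipschitz function of $\mu$ and is invariant for the current rates. Apply Lemma 12(c) on the zero-sum subspace, with $y=m^\pi-\bar m$ and $dZ=-d\bar m$. By Lemma 12(b) and (3),
$$\Big\|z^\pi-\frac{\rho^\pi}{\rho^\pi\cdot\tau}\Big\|^2\le C\mathcal W.\tag{12}$$

If $\nu^*_\pi>0$, then $\sigma$ vanishes on the recurrent pairs of $\pi$, by (1) and (F3). The expected number of visits to transient pairs is bounded, so $\int_0^T\sigma\cdot z^\pi dt\le C$. Also,
$$\frac{\rho^\pi\cdot\delta}{\rho^\pi\cdot\tau}\le\frac{\rho^\pi\cdot\delta}{\rho^\pi\cdot\tau^*},$$
because $u/(c+u)\le u/c$ whenever $c>0$ and $c+u>0$. Insert these bounds and (12) into (8), and average with the weights $\nu^*$:
$$\max_\pi\mathbb EJ^\pi/g^*\ge T-\mathbb E\int_0^Tx^*\cdot\delta\,dt-C\sqrt{\mathcal W}\,\|\delta\|-C .$$
Averaging (8) over the agents gives
$$\frac1N\sum_n\mathbb EJ_n/g^*=T-\mathbb E\int_0^Tx\cdot(\sigma+\delta)\,dt+O(1).$$
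Write $\mathsf G=\mathbb E\int_0^T\mathcal G\,dt$. Subtracting and using $\|\delta\|^2\le\kappa\mathsf G$,
$$\operatorname{Reg}/g^*\ge\mathsf G-C\sqrt{\mathcal W\mathsf G}-C\ge\tfrac12\mathsf G-C\mathcal W .$$
Together with (3), this proves (5).

For the converse, (8), Proposition 3 and $\mathsf G\le CT$ give, for any agent or probe,
$$\mathbb EJ\le g^*T+C\sqrt{T\mathsf G}+C,\qquad\frac1N\sum_n\mathbb EJ_n\ge g^*T-C\sqrt{T\mathsf G}-C.\tag{13}$$
This bounds the regret. Finally, $\operatorname{Gap}$ and $\operatorname{dist}(\cdot,\mathcal E^*)$ are continuous and nonnegative on a compact set and have the same zeros. Their averages therefore tend to zero together. □

### C.2 Proof of Proposition 7: a traveling wave

Let $\mathcal S=\mathbb Z_4$, $\mathcal A=\{+,-\}$ and $r\equiv1$. Action $\pm$ leads from $s$ to $s+1$ with probability $\frac12\pm\theta$, and otherwise back to $s$. The small constant $\theta>0$ is chosen below. Let $\ell$ be a positive nondecreasing $C^1$ function on $\mathbb R$ that equals $1+40(X-\frac14)$ near $X=\frac14$. Put
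$$X_s=x_{s+}+x_{s-},\qquad G(x)=\sum_s\int_0^{X_s}\ell(u)\,du .$$
The flow $x^*\equiv\frac18$ is optimal in (F2), with $\tau^*\equiv1$ and $g^*=1$.

*The wave.* Let $c_s(t)=\operatorname{Re}(\mathrm i^{-s}e^{\mathrm it/4})$, so that $\sum_sc_s=0$ and $\sum_sc_s^2=2$. For a small amplitude $\alpha$, set
$$X_s=\bar X+\frac{\alpha}{40}c_s,\qquad\tau_s=\bar\tau+\alpha c_s,\qquad\bar\tau=\ell(\bar X).$$
Here $\bar X=\frac14+O(\alpha^2)$ solves $4\bar X\bar\tau+\alpha^2/20=1$. The state masses $m_s=X_s\tau_s$ then sum to one. The population earns at rate
$$4\bar X=(1-\alpha^2/20)/\bar\tau.\tag{14}$$
Moreover $|\delta|^2\ge2\alpha^2$, so the gap is bounded away from zero.

*A policy that generates it.* Define forward fluxes $\phi_s=\frac18-\sum_{s'=0}^s\dot m_{s'}$ for $s=0,\dots,3$. They satisfy $\phi_{s-1}-\phi_s=\dot m_s$ on $\mathbb Z_4$. Split $X_s=x_{s+}+x_{s-}$ so that $\frac12X_s+\theta(x_{s+}-x_{s-})=\phi_s$, and put $\mu_{s\pm}=x_{s\pm}\tau_s$.

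The flows $x_{s\pm}$ and the required inflows $\dot\mu_{s\pm}+x_{s\pm}$ are all $\frac18+O(\alpha/\theta)$. They are positive when $\alpha/\theta$ is small. The two inflows at $s$ sum to $\phi_{s-1}+X_s-\phi_s$, which is the arrival rate there. Choosing actions in proportion to these inflows makes $\mu$ a solution of the mean field equation.

Start the agents i.i.d. from $\mu(0)$. The drift is Lipschitz and the martingale part has variance $O(T/N)$. By Gronwall's inequality, the empirical population converges to this solution on $[0,T]$, and the expected rewards and gap converge as well.

*The probes.* A stationary policy has forward probabilities $f_s$ with $|f_s-\frac12|\le\theta$. Its flows solve
$$\frac d{dt}(z_s\tau_s)=f_{s-1}z_{s-1}-f_sz_s,\qquad\bar\tau\sum_sz_s=1-\alpha\sum_sz_sc_s .$$
The transition matrix over one period is positive and smooth in $(\alpha,f)$. There is therefore a unique periodic law, which attracts exponentially and is smooth in $(\alpha,f)$. At $\alpha=0$ it is constant in time, and each $c_s$ has time average zero. The long-run reward rate thus has the form $(1-\alpha^2a(\alpha,f))/\bar\tau$, with $a$ continuous.

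For $f\equiv\frac12$, write $z_s=\frac14\big(1+\alpha\operatorname{Re}(\beta\,\mathrm i^{-s}e^{\mathrm it/4})\big)+O(\alpha^2)$. The first-order equation is
$$\tfrac{\mathrm i}4(\beta+1)=\tfrac12(\mathrm i-1)\beta,\qquad\text{so}\qquad\beta=\frac{1-2\mathrm i}5 .$$
Hence $a(0,\frac12)=\frac12\operatorname{Re}\beta=\frac1{10}$. Choose $\theta$, and then $\alpha$, so small that $a\ge\frac1{15}$ for all admissible $f$. By (14), the population outperforms every probe by at least $\alpha^2/(60\bar\tau)$ per unit time, up to a bounded transient. □

### C.3 Proof of Corollary 8: bandit learners

Put $L=\varepsilon^{-2}$. Let $M$ list, for each agent and block, the chosen policy and the number of completions. Then $B\le C(1+T/L)\log L\le C\varepsilon T$, and so $\mathcal W\le C\varepsilon T$. By Theorem 6, it remains to show that $\operatorname{Reg}\le C\varepsilon T$. An incomplete last block costs $O(L)$ and can be ignored.

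Let $y_k\in[0,1]$ be an agent's payoff in block $k$. Let $w_k(\pi)$ be the indicator that it chose $\pi$, divided by the probability of that choice. With $F=|\mathcal A|^{|\mathcal S|}$ arms, the proof of Theorem 3.1 in Auer et al. (2002) gives the pathwise inequality
$$\sum_ky_k\ge(1-\varepsilon)\sum_kw_k(\pi)y_k-\frac{F\log F}\varepsilon-(e-2)\frac\varepsilon F\sum_{k,\pi'}w_k(\pi')y_k .$$
Each weight has mean one. Given the choices, the completion count in a block is dominated by a Poisson variable of mean $\kappa L$. The cap therefore changes the conditional mean block reward by $O(1)$. Writing $R_k$ for the block reward,
$$\mathbb E\sum_kw_k(\pi)R_k-\mathbb E\sum_kR_k\le C(\varepsilon T+L/\varepsilon+T/L)\le C\varepsilon T.\tag{15}$$

Fix $\pi\in\Pi$ and a block, and let $w^n$ be the weight of agent $n$. Put $Y=N^{-1}\sum_nw^n\mathbf e_{I_n(t)}$ and $\bar w=N^{-1}\sum_nw^n$. The choices are conditionally independent and $\mathbb E(w^n)^2\le F/\varepsilon$. Hence $\mathbb E(\bar w-1)^2\le C/(\varepsilon N)\le C\varepsilon^2$.

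Within the block, $Y$ solves the probe equation (4), up to a martingale with variance at most $CL\varepsilon^2$. Lemma 12(a,c) gives $\mathbb E\int|Y-\bar wm^\pi|^2dt\le C$ over the block. Thus $\mathbb E\int|Y-m^\pi|\,dt\le C\varepsilon L$. Summing over blocks, the first term of (15), averaged over agents, equals $\mathbb EJ^\pi+O(\varepsilon T)$. This proves the regret bound. □

## D PROOFS AND TECHNICAL DETAILS FOR SECTION 5

Constants $C$ are polynomial in $\kappa$. They do not depend on $C_0$ until it is fixed in Appendix D.3. We call the agents who run the algorithm *learners*.

Assumption 9 gives $q_s^\pi\ge1/\kappa$. It also bounds solutions of the Poisson equation. If $\rho^\pi\cdot\varphi=0$, then $f-\mathbf P^\pi f=\varphi$ has a solution with $|f|\le C|\varphi|$, namely the expected sum of $\varphi$ before the next visit to $s_0$. The same holds for the state chain.

By (1), $\vartheta_s\ge\sum_{s'}P_{is'}\vartheta_{s'}-\kappa$. Iterating up to a hitting time gives $|\vartheta_s|\le\kappa^2$, and hence $\sigma_i\le C$. Also $g^*\in[\kappa^{-2},\kappa^2]$. Every policy used by a learner has $\pi_i\ge\varepsilon/4$. Define
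$$V(\pi)=\sum_ix_i^*\log\frac1{\pi_i}\ge0,\qquad\chi(\pi)=\sum_i\frac{x_i^*}{\pi_i}\ge\frac1\kappa,\qquad w_i^\pi=\frac{r^\pi}{\rho_i^\pi}.$$

Let $M$ list the policies adopted by the learners and all actions of the other agents, up to time $T$. A learner starts at most $1+\kappa T/L$ epochs in expectation, and a rounded policy takes at most $(L^2+1)^{|\mathcal I|}$ values. Each other agent contributes entropy at most $CT$. Since $\log L\le\varepsilon L$, $1/N\le\varepsilon$ and $\log T\le\varepsilon T+\log(1/\varepsilon)$,
$$\mathcal W\le C(\varepsilon T+L).\tag{16}$$

### D.1 Progress in one epoch

For a learner that holds pair $i$ under policy $\pi$ at time $t$, put
$$\mathsf a(t)=\lambda_i\big[g^*(\sigma_i+\delta_i)-x_i^*w_i^\pi\delta_i\big],\qquad\mathsf b(t)=\sigma_i+(1+x_i^*w_i^\pi)\delta_i^2 .$$

**Lemma 14.** *Let $\mathbb E_0$ denote expectation given the history at the start of an epoch, before its first action is drawn. If $C_0$ is large enough, then*
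$$L\,\mathbb E_0[V(\pi)-V(\pi^+)]\ge\mathbb E_0\int_{\rm epoch}(\eta\,\mathsf a-C\eta^2\mathsf b)\,dt+\frac{L\varepsilon}6\chi(\pi)-CL\varepsilon .$$

*Proof.* Write $\rho=\rho^\pi$, $q=q^\pi$ and $\chi=\chi(\pi)$. Define
$$E_i=\frac1{L\rho_i}\sum_{j:I_j=i}\Big(d_j-\frac{r_i}{g^*}+\vartheta_{S_j}-\vartheta_{S_{j+1}}\Big).$$
The durations in this sum add up to $T_i=\int_{\rm epoch}\mathbf 1\{I(t)=i\}\lambda_i\tau_i\,dt$. By (1), the remaining terms have compensator $\int_{\rm epoch}\mathbf 1\{I(t)=i\}\lambda_i(\sigma_i-\tau_i^*)\,dt$. Therefore
$$L\rho_iE_i=\int_{\rm epoch}\mathbf 1\{I(t)=i\}\lambda_i(\sigma_i+\delta_i)\,dt+\mathsf m_i,\qquad\mathbb E_0\mathsf m_i=0,\quad\mathbb E_0\mathsf m_i^2\le CL\rho_i.\tag{17}$$
The variance bound holds because the jumps are bounded and their expected number is at most $L\pi_i\le\kappa L\rho_i$.

*Step 1: a good event.* Let $n_{is'}$ count transitions from $i$ to $s'$ in the epoch, and put $\xi_i=\sum_{s'}|n_{is'}/(L\rho_i)-P_{is'}|$. We claim that, with probability at least $1-CL^{-4}$,
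$$\xi_i^2\le\frac{C\log L}{L\pi_i}\le\frac{C\varepsilon}{C_0\pi_i}\le\frac{4C}{C_0},\qquad T_i\le CL\rho_i\qquad\text{for all }i.\tag{18}$$

The itinerary within the epoch is a Markov chain with kernel $\mathbf P^\pi$. The Poisson equation and Azuma's inequality give $n_s-Lq_s=O(\sqrt{L\log L})$ with the required probability. Next, $n_{is'}-n_s\pi_iP_{is'}$ is a martingale with increments bounded by one and predictable variance at most $L\pi_i$. By Freedman (1975), its absolute value exceeds $u$ with probability at most $2\exp(-u^2/(2L\pi_i+2u))$. Since $L\pi_i\ge\log L$, these estimates give the bound on $\xi_i$.

For large $C_0$, that bound implies that pair $i$ is visited at most $2L\rho_i$ times. Each duration is at most $\kappa$ times its exponential variable, and these variables are independent of the epoch's itinerary. A Chernoff bound gives the estimate on $T_i$.

Call (18) the *good event*. On it, $|E_i|\le C$.

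*Step 2: the critic.* Work on the good event, and put
$$\bar E^2=\sum_i(\rho_i+x_i^*)E_i^2,\qquad\bar\xi^2=\sum_i(\rho_i+x_i^*)\xi_i^2\le\frac{C\varepsilon\chi}{C_0}.$$
Use the unknown $v=(c',h')=(c-1/g^*,\,h-\vartheta)$. For $i=(s,a)$,
$$\Theta_i:=\frac1{L\rho_i}\sum_{j:I_j=i}\mathrm{td}_j=-E_i+c'r_i+\sum_{s'}P_{is'}h'_{s'}-h'_s+O(\xi_i|v|),\tag{19}$$
where the error is linear in $v$.

The critic's equations are $\sum_a\pi_{sa}\Theta_{sa}=0$. Without the error term, this system has an inverse of norm at most $C$: averaging against $q$ determines $c'$, and the Poisson equation determines $h'$. By (18), for large $C_0$ the actual system is also nonsingular, and $|v|\le C\sum_i\pi_i|E_i|\le C\bar E$. Thus $|\Theta_i|\le|E_i|+C\bar E\le C$.

We also have $R/L=r^\pi+O(\bar\xi)$ and $n_s/L=q_s+O(\bar\xi)$. Hence
$$A_i=\frac RL\,\frac{Lq_s}{n_s}\,\Theta_i=(r^\pi+O(\bar\xi))\,\Theta_i .$$
In particular $|\eta A_i|\le1/2$ for large $C_0$, so $A$ is not reset to zero.

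Both $\rho$ and $x^*$ are balanced flows, and $\rho\cdot\Theta=0$. Summing (19) against each of them cancels $h'$:
$$c'r^\pi=\rho\cdot E+O(\bar\xi\bar E),\qquad x^*\cdot\Theta=g^*c'-x^*\cdot E+O(\bar\xi\bar E).$$
With $Q=g^*\rho\cdot E-r^\pi x^*\cdot E$, we conclude that
$$x^*\cdot A=Q+O(\bar\xi\bar E),\qquad\sum_ix_i^*A_i^2\le C\bar E^2.\tag{20}$$

*Step 3: the actor.* For $|u|\le1/2$ and $0\le u'\le4$,
$$\log(1+u+u')\ge\log(1+u)+\log(1+2u'/3)\ge u-u^2+u'/4 .$$
Take $u=\eta A_i$ and $u'=\varepsilon/\pi_i$. Normalization and rounding change each logarithm by $O(\varepsilon)$. So, on every outcome,
$$V(\pi)-V(\pi^+)\ge\eta\,x^*\cdot A-\eta^2\sum_ix_i^*A_i^2+\frac\varepsilon4\chi-C\varepsilon .$$

On the good event, (20) bounds the first two terms below by $\eta Q-C\eta^2\bar E^2-C\bar\xi^2$. Off that event they are at least $-C$. The crude bound $\mathbb E_0Q^2\le CL^2$ gives $\mathbb E_0[|Q|;\text{not good}]\le C/L\le C\varepsilon$. For large $C_0$, therefore,
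$$\mathbb E_0[V(\pi)-V(\pi^+)]\ge\eta\,\mathbb E_0Q-C\eta^2\,\mathbb E_0[\bar E^2;\text{good}]+\frac\varepsilon5\chi-C\varepsilon.\tag{21}$$

Equation (17) and $x_i^*\sigma_i=0$ give $L\,\mathbb E_0Q=\mathbb E_0\int_{\rm epoch}\mathsf a\,dt$. On the good event, Cauchy–Schwarz and $T_i\le CL\rho_i$ give
$$E_i^2\le\frac{2\mathsf m_i^2}{(L\rho_i)^2}+\frac C{L\rho_i}\int_{\rm epoch}\mathbf 1\{I(t)=i\}(\sigma_i+\delta_i)^2dt .$$
Since $\sigma_i^2\le C\sigma_i$, it follows that $L\,\mathbb E_0[\bar E^2;\text{good}]\le C\chi+C\,\mathbb E_0\int_{\rm epoch}\mathsf b\,dt$. Substitute this into (21). The term $C\chi$ is absorbed because $L\varepsilon\ge C_0$. □

### D.2 The population samples congestion evenly

The process $\mathsf a$ sees $\delta_i$ only when the learner holds $i$. Such times may be correlated with congestion. The next lemma uses Theorem 5 to control this bias after averaging over learners. With sums over learners, define
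$$Y_i(t)=\frac1N\sum_n\mathbf 1\{I_n(t)=i\}\,w_i^{\pi_n(t)},\qquad u_i=\lambda_iY_i-r\cdot x,$$
$$\mathsf X=\frac LN\,\mathbb E\sum_n\ \sum_{\text{epochs started by }T}\chi(\pi),\qquad\mathsf U^2=\sum_ix_i^*\|u_i\|^2 .$$
Both $\mathsf X$ and $\mathsf U$ are finite.

**Lemma 15.** $\mathsf U^2\le C(\mathcal W+\varepsilon T+\mathsf X/N)$.

*Proof.* Fix $i=(s,a)$ and put $\alpha^\pi=r^\pi/q_s^\pi\le C$, so that $w_i^\pi=\alpha^\pi/\pi_i$. Let $\pi_{n,j}$ be the policy from which learner $n$ draws action $j$, and let $S_{n,j}$ be its state then. Set
$$Z(t)=\frac1N\sum_n\sum_{j\le K_n(t)}\alpha^{\pi_{n,j}}\mathbf 1\{S_{n,j}=s\}.$$
An arrival at $s$ adds $\alpha^\pi/N$ to $Y_i$ on average over the action drawn. Departures occur at rate $\lambda_i$. Hence
$$dY_i=dZ-\lambda_iY_i\,dt+d\mathsf M_i\tag{22}$$
for a martingale $\mathsf M_i$. Each decision contributes at most $C/(N^2\pi_i)$ to its variance, counting both the arrival and the later departure. Thus $\sum_ix_i^*\,\mathbb E\mathsf M_i(T)^2\le C\mathsf X/N$.

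We next compare $Z$ with cumulative reward. The function $\varphi^\pi(s',a')=\alpha^\pi\mathbf 1\{s'=s\}-r_{s'a'}$ has mean zero under $\rho^\pi$. Write it as $f^\pi-\mathbf P^\pi f^\pi$, with $|f^\pi|\le C$. For one learner with $K$ completions, telescoping gives
$$\begin{aligned}\sum_{j\le K}\alpha^{\pi_j}\mathbf 1\{S_j=s\}={}&f^{\pi_0}(I_0)+\big[\alpha^{\pi_K}\mathbf 1\{S_K=s\}-f^{\pi_K}(I_K)\big]+\sum_{j<K}r_{I_j}\\&+\sum_{j<K}\big(f^{\pi_{j+1}}(I_{j+1})-\mathbf P^{\pi_j}f^{\pi_j}(I_j)\big).\end{aligned}$$
Sum over learners and divide by $N$. The first term is constant in time. We treat the other three in order.

- The bracket is a bounded label, taken to be zero for the other agents. Theorem 5 applies to its average.
- The reward term equals $\int(r\cdot x+O(\varepsilon))\,dt$ plus a martingale with variance at most $CT/N$.
- The last sum has bounded jumps, which have conditional mean zero except at the ends of epochs. Its average is a martingale with variance at most $CT/N$ plus a drift. The drift is bounded by $C$ times the population-averaged rate of epoch endings. That rate is at most $\kappa$, and its expected integral is at most $\kappa T/L$. The drift therefore has squared norm at most $C\varepsilon T$.

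By Lemma 12(a), the process $Z'=Z-\int r\cdot x\,dt$ satisfies $\|\mathsf HZ'\|^2\le C(\mathcal W+\varepsilon T)$.

By (22), $y=Y_i-\tau_i\,r\cdot x$ solves
$$dy=-\lambda_iy\,dt+d(Z'+\mathsf M_i-\tau_i\,r\cdot x).$$
The initial policy is uniform, so $|y(0)|\le C$. Also $\tau_i\,r\cdot x$ is $C$-Lipschitz in $\mu$. Lemma 12 and (3) give $\|y\|^2\le C(\mathcal W+\varepsilon T+\mathbb E\mathsf M_i(T)^2)$. Since $u_i=\lambda_iy$, summing with the weights $x_i^*$ proves the lemma. □

### D.3 Proof of Theorem 10: the learning rate

(i) Sum Lemma 14 over the epochs that a learner starts by time $T$. Whether an epoch is included is known at its start, and the expected number included is at most $1+\kappa T/L$. The left side telescopes to at most $LV(\text{uniform})\le CL$.

The part of the last epoch after $T$ changes the expected integral by $O(L)$. Indeed, the action in progress has weight $w_i^\pi\le C/\varepsilon\le CL$, each later action has expected weight at most $C$, and every remaining duration has conditional mean at most $\kappa$.

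Let $\bar{\mathsf a}$ and $\bar{\mathsf b}$ be the sums of $\mathsf a$ and $\mathsf b$ over learners, divided by $N$. We obtain
$$\mathbb E\int_0^T(\eta\,\bar{\mathsf a}-C\eta^2\,\bar{\mathsf b})\,dt+\frac\varepsilon6\mathsf X\le C(L+\varepsilon T).\tag{23}$$

Put $v=x^*\cdot\delta$, so that $x\cdot(\sigma+\delta)=\mathcal G+v$. Then
$$\bar{\mathsf a}=g^*(\mathcal G+v)-(r\cdot x)\,v-\sum_ix_i^*u_i\delta_i+O(\varepsilon).$$
By (7), $r\cdot x=g^*(1-\mathcal G-v-\vartheta\cdot\mathsf Dx)$. The first two terms therefore equal
$$g^*\big[(1+v)\mathcal G+v^2+v\,\vartheta\cdot\mathsf Dx\big]\ge\mathcal G/C-C|\mathsf Dx|^2,$$
where we used $1+v=x^*\cdot\tau\ge\kappa^{-2}$. Similarly, $Y_i\le C(1+|u_i|)$ and Proposition 3 give
$$\bar{\mathsf b}\le C\mathcal G+C\sum_ix_i^*|u_i||\delta_i| .$$

With $\mathsf G=\mathbb E\int_0^T\mathcal G\,dt$, Cauchy–Schwarz gives $\mathbb E\int_0^T\sum_ix_i^*|u_i||\delta_i|\,dt\le C\mathsf U\sqrt{\mathsf G}$. Insert these bounds and (3) into (23). For small enough $\eta=1/C_0$, Young's inequality yields
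$$\frac\eta C\mathsf G+\frac\varepsilon6\mathsf X\le C(L+\varepsilon T+\mathcal W)+C\eta\,\mathsf U^2\le C(L+\varepsilon T)+\frac{C\eta}N\mathsf X .$$
The second step uses Lemma 15 and (16). Since $1/N\le\varepsilon$, the last term is absorbed on the left when $C_0$ is large.

We have imposed finitely many lower bounds on $C_0$, each polynomial in $\kappa$. Fix $C_0$ to meet them. Then $\mathsf G\le C(L+\varepsilon T)$, and $\|\mathsf Dx\|^2$ has the same bound by (3) and (16). Since $L\le C\varepsilon^{-1}\log(1/\varepsilon)$, this proves (6).

(ii) We have $\varepsilon N\ge1$, so part (i) applies both with and without one deviating agent. In both cases $\mathsf G\le C\varepsilon T$. By (13), the deviator earns at most $(g^*+C\sqrt\varepsilon)T$ in expectation. Without the deviation, exchangeability gives all agents the same expected reward, which by (13) is at least $(g^*-C\sqrt\varepsilon)T$. □

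### D.4 Proof of Proposition 11: lower bounds

Take one state, two actions, $r\equiv1$ and $G(x)=\tau\cdot x$. Let $\tau$ be either $(1,1+\gamma)$ or $(1+\gamma,1)$, with $\gamma=T^{-1/2}$. The gap is $\gamma$ times the flow on the slow action, so it is at least $\gamma/2$ times the mass on that action.

The agents do not interact. The two completion rates satisfy $\lambda\log(\lambda/\lambda')-\lambda+\lambda'\le(\lambda-\lambda')^2/\lambda'\le\gamma^2$. The laws of an agent's history on $[0,T]$ in the two games therefore have relative entropy at most $T\gamma^2=1$. By Pinsker's inequality, their total variation distance is at most $3/4$. At every time, the probabilities of holding the slow action in the two games thus sum to at least $1/4$. Averaging over agents and time, one of the games has mean gap at least $\gamma/16$.

For the second term, take two states, one action, $P_{is}=\frac12$, $r\equiv1$ and $G(x)=x_1+x_2$. Start the agents independently and uniformly. They remain independent and uniform at every time, so $\mathbb E\operatorname{Gap}\ge\mathbb E|\mathsf Dx|^2=1/(2N)$. □
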